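\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rem}{rem}

\title{Hessian Estimators of Fractional Order\\ and the Measurement Cost of Bias Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Hessian estimators come in orders $k=1,2,\dots$. With measurement noise of small size $\sigma$, order $k$ yields an error of size $\sigma^{k/(k+2)}$. We ask how many function measurements each order requires, and whether anything lies between consecutive orders. Let $D=d(d+1)/2$ be the number of distinct Hessian entries. We prove that no estimator with $N$ measurements away from the base point has order above $N/D$, even if it is adaptive, randomized and nonlinear. Hence order $k\ge2$ costs exactly $kD$ measurements. For gradients, the best order is always an integer. For Hessians, it is not: by measuring along curves instead of rays, we obtain the orders $6/5,\,5/4,\,14/11,\dots$ with, for large $d$, fewer measurements than central differences use. The first of these is optimal in both cost and order. Order one cannot be exceeded with fewer than $3D/2$ measurements, and with $3D/2+O(d)$ measurements the best order is exactly $6/5$.
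\end{abstract}

\noindent\textit{Keywords:} Zeroth-order optimization, Hessian estimation, random directions, finite differences, minimax lower bounds.

\section{Introduction}
In many optimization problems, the objective $F:\R^d\to\R$ is accessible only through a simulation or an experiment that returns its value with some error. Derivatives must then be inferred from function measurements, and these measurements dominate the cost of an algorithm.

The Kiefer--Wolfowitz scheme \cite{kw} estimates the gradient by differences along the coordinates, while SPSA \cite{spall92} uses a single random direction. Newton versions of the second idea, which also estimate the Hessian, appear in \cite{spall00,rdsa}. All of these have a bias of $O(\delta)$ or $O(\delta^2)$, where $\delta$ is the perturbation constant. Pachal, Bhatnagar and Prashanth \cite{gspsa} truncate a logarithmic series for the derivative and obtain an operator $\mathcal D^k$ with bias $O(\delta^k)$. Pachal, Prashanth, Bhatnagar and Achar \cite{source} apply it twice. Their estimator $\mathcal H^k$ measures $F$ at $\theta$ and at $2k$ further points on a ray with direction $\Delta$, and recovers $\Delta^T\nabla^2F(\theta)\Delta$ up to $O(\delta^k)$.

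If each measurement has noise of size $\sigma$, the total error is $O(\delta^k+\sigma/\delta^2)$, which equals $O(\sigma^{k/(k+2)})$ for the best $\delta$. Each direction supplies one linear equation for the
\[
D=d(d+1)/2
\]
unknown entries of the Hessian. Thus $2kD$ measurements besides the one at $\theta$ give the Hessian to this accuracy, and the family offers the errors $\sigma^{1/3},\sigma^{1/2},\sigma^{3/5},\dots$ at increasing prices. In this paper, we ask the following question.
\begin{quote}
\emph{What is the least number of measurements that achieves each of these accuracies, and can a budget that falls short of order $k+1$ achieve more than order $k$?}
\end{quote}
We say that a Hessian estimator has \emph{order} $\kappa$, a real number, if its error is $O(\sigma^{\kappa/(\kappa+2)})$ on sufficiently smooth objectives. Our contributions are as follows.
\begin{enumerate}
\item \textbf{Estimators of fractional order:} For each $b\ge2$, we construct an estimator of order $(4b-2)/(3b-1)$ that uses $(2-1/b)D+O(d)$ measurements. For $b=2$ the error is $O(\sigma^{3/8})$, at about three quarters of the cost of central differences.
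\item \textbf{Cost of an integer order:} No estimator with $N$ measurements has order above $N/D$. Consequently, order $k\ge2$ requires exactly $kD$ measurements, which is half of the count above.
\item \textbf{Optimality of the first fractional order:} The best order is $1$ for $D+d\le N<3D/2$, and it is $6/5$ for $3\lceil D/2\rceil+3d\le N<8D/5$.
\item \textbf{No fractional orders for gradients:} The best order for the gradient is $\lfloor N/d\rfloor$, for all $N$ and $d$. It is attained by $\mathcal D^k$.
\item \textbf{Estimators with a single radius:} Suppose that all measurement points are at comparable distances from $\theta$, as in every scheme mentioned so far. Then all our fractional orders are optimal as $d\to\infty$, and order $k$ cannot be exceeded with $N\le(k+\frac{k}{k+2})D$.
\end{enumerate}
All the lower bounds allow adaptive, randomized and nonlinear estimators. We determine the integer part of the best Hessian order for every $N\ge D+d$, but its fractional part only in the ranges listed above.

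\medskip\noindent\textbf{Related work.}
The standard Hessian approximations are quadratic interpolation, of order one with $D+d+1$ points, and central differences, of order two with $2D+1$ points; see \cite{csv,hare}. The balance between truncation error and noise for a given formula is studied in \cite{more,shi} and surveyed in \cite{berahas}. Sadiq and Viswanath \cite{sadiq} characterize the one-dimensional grids that gain an extra order, and our ray estimator is an instance of their criterion. Davydov and Schaback \cite{davydov} optimize the weights on a given set of points by a duality argument that we also use. For gradients, \cite{lam} studies minimax optimality in the number of replications, and \cite{lengyel} adapts the shape of a simplex to a known Hessian. Randomized kernels \cite{polyak} make the \emph{mean} of an estimator accurate to any order with two measurements, but the variance caused by the randomization does not vanish with $\sigma$.

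When a fixed pattern of points and weights is dilated by $\delta$, the order is an integer. The bound $N\ge kD$ is then a dimension count of the kind used for Waring ranks \cite{ranestad,ccg,gesmundo}, and we do not regard that case as new. Such counts do not cover patterns whose shape degenerates as $\sigma\to0$, just as bounds on rank do not cover the approximate algorithms of \cite{bini}. Our estimators exploit degeneration, and our lower bounds limit what it can achieve. We are not aware of an earlier Hessian estimator with error $o(\sigma^{1/3})$ and fewer points than central differences, or of a lower bound of this type for arbitrary patterns.

\medskip\noindent\textbf{Organization.}
Section \ref{sec:est} introduces the model and the estimators. Section \ref{sec:lower} states the lower bounds for arbitrary estimators, and Section \ref{sec:single} sharpens them for a single radius. All proofs are in Section \ref{sec:proofs}. Section \ref{sec:num} evaluates the bounds in an example, and Section \ref{sec:con} concludes.

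\section{Hessian Estimation Along Rays and Curves}\label{sec:est}
Fix $\theta\in\R^d$ and write $H=\nabla^2F(\theta)$. For $p\ge2$, let $\mathcal F_p$ be the set of $C^p$ functions on $\R^d$ whose partial derivatives of order at most $p$ are bounded by one. A measurement at $x$ returns $f(x)=F(x)+\sigma\xi$, where $\xi$ is a fresh standard Gaussian variable.

An \emph{$N$-measurement estimator} knows $\sigma$ and receives one measurement at $\theta$, which we do not count. It then chooses $N$ points, each of which may depend on the earlier observations and on internal randomness, and returns an arbitrary measurable function of what it has seen. Its \emph{error} is the supremum over $F\in\mathcal F_p$ of the root mean square distance from its output to the target. We hold $d$, $N$ and $p$ fixed and let $\sigma\to0$, so constants may depend on these three parameters.

\begin{definition}[Order]
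Let $r\in\{1,2\}$. A family of estimators of $\nabla^rF(\theta)$, indexed by $\sigma$, has order $\kappa\ge0$ if its error is $O(\sigma^{\kappa/(\kappa+r)})$ for some $p$. The supremum of the orders attainable with $N$ measurements is denoted by $\kappa_G(N)$ for $r=1$ and by $\kappa_H(N)$ for $r=2$.
\end{definition}

\begin{definition}[Single radius]
A family has a single radius if there is a constant $\Lambda$ such that, for all small $\sigma$ and in every run, $\|x-\theta\|\le\Lambda\|x'-\theta\|$ for any two measurement points $x,x'\ne\theta$. The supremum of the Hessian orders of such families is denoted by $\kappa_H^\circ(N)$.
\end{definition}

For example, the operator $\mathcal D^k$ of \cite{gspsa}, applied along the coordinates, gives
\begin{equation}\label{eq:grad}
\widehat g_i=\frac1\delta\sum_{l=1}^k\frac{(-1)^{l-1}}{l}\binom kl\big[f(\theta+l\delta e_i)-f(\theta)\big],\qquad i=1,\dots,d.
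\end{equation}
This uses $kd$ measurements and is exact for polynomials of degree $k$. Its error is therefore $O(\delta^k+\sigma/\delta)$ for $p\ge k+1$, and it has order $k$.

\subsection{Hessian estimate along a ray}
The number of points on a ray can be reduced from $2k$ to $k$ by placing one of them behind $\theta$. For $k\ge2$, set
\[
s_l=l\quad(0\le l\le k-1),\qquad s_k=-\Big(\sum_{j=1}^{k-1}\frac1j\Big)^{-1},
\]
and let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials of these nodes. The following is a case of the superconvergence criterion of \cite{sadiq}.

\begin{lemma}\label{lem:ray}
For $p\ge k+2$ and a fixed $\Delta$, the quantity $\delta^{-2}\sum_{l=0}^k\ell_l''(0)f(\theta+s_l\delta\Delta)$ estimates $\Delta^TH\Delta$ with error $O(\delta^k+\sigma/\delta^2)$.
\end{lemma}
\begin{proof}See Section \ref{pf:ray}.\end{proof}

\subsection{Hessian estimate along a curve}
On a ray, a whole number of measurements produces one equation for $H$. We now let $n$ measurements produce $b$ equations. We assume for the moment that an accurate gradient estimate is available. It will cost only $O(d)$ measurements, since all the equations share it.

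\medskip\noindent\textbf{Special case:} three measurements and two equations.

It is shown in \cite{source} that truncating the two derivative operators at different orders brings no benefit when they share a direction and a perturbation constant. The situation changes when they share neither. We combine $\mathcal D^3$, with direction $\Delta$ and constant $\delta^2$, with a single step of direction $\widetilde\Delta$ and constant $\delta^3$. Put
\[
\psi(a)=F(\theta+\delta^3\widetilde\Delta+a\Delta)-F(\theta)-\nabla F(\theta)^T(\delta^3\widetilde\Delta+a\Delta),\qquad Y_l=\psi(l\delta^2).
\]
Taylor's theorem gives
\[
Y_0=\tfrac12\delta^6\widetilde\Delta^TH\widetilde\Delta+O(\delta^9),\qquad
\psi'(0)=\delta^3\Delta^TH\widetilde\Delta+O(\delta^6),\qquad
\psi''(0)=\Delta^TH\Delta+O(\delta^3).
\]
To the accuracy needed, $Y_0$ is a linear function of $H$, so it need not be measured. The four-point forward formulas for $\psi'(0)$ and $\psi''(0)$ become
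\begin{align*}
\frac{18Y_1-9Y_2+2Y_3}{6\delta^5}&=\Delta^TH\widetilde\Delta+\frac{11}{12}\,\delta\,\widetilde\Delta^TH\widetilde\Delta+O(\delta^3),\\
\frac{-5Y_1+4Y_2-Y_3}{\delta^4}&=\Delta^TH\Delta-\delta^2\,\widetilde\Delta^TH\widetilde\Delta+O(\delta^3).
\end{align*}
These are two linear equations for $H$ with known coefficients. Noise contributes $O(\sigma/\delta^5)$, and the choice $\delta=\sigma^{1/8}$ makes the total error $O(\sigma^{3/8})$. This corresponds to order $6/5$.

\medskip\noindent\textbf{General case:} $n$ measurements and $b\le n$ equations.

Fix monic real polynomials $P$ and $Q$, of degrees $b$ and $n-b$, such that $PQ$ has $n$ distinct real roots. Fix $\eta\ne0$ so small that $PQ-\eta$ also has $n$ distinct real roots $s_1,\dots,s_n$. Note that $P(s_l)\ne0$. Given directions $\Delta_0,\dots,\Delta_{b-1}\in\R^d$, define
\[
\Delta(y)=\sum_{j=0}^{b-1}y^j\Delta_j,\qquad P_\delta(y)=\delta^bP(y/\delta),\qquad y_l=\delta s_l,\qquad x_l=\theta+P_\delta(y_l)\Delta(y_l).
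\]
The points $x_l$ lie on a curve that passes through $\theta$ at the $b$ roots of $P_\delta$, each time in a direction close to $\pm\Delta_0$. Given a gradient estimate $\widehat g$, let $J$ be the polynomial of degree less than $n$ with
\begin{equation}\label{eq:J}
J(y_l)=\frac{2\big[f(x_l)-f(\theta)-\widehat g^{\,T}(x_l-\theta)\big]}{P_\delta(y_l)^2},\qquad l=1,\dots,n.
\end{equation}
Write $\rem_\delta(\cdot)\in\R^b$ for the coefficient vector of the remainder on division by $P_\delta$. The estimate and the linear function of $H$ that it approximates are
\[
\widehat L=\rem_\delta(J),\qquad L_\delta(H)=\rem_\delta\big(\Delta(y)^TH\Delta(y)\big).
\]

\begin{lemma}\label{lem:curve}
Let $p\ge n+b+2$ and $0<\delta\le1$, and suppose that $\widehat g$ has error at most $\gamma$. Then $\widehat L$ estimates $L_\delta(H)$ with error
\[
O\Big(\delta^n+\frac{\sigma+\gamma\delta^b}{\delta^{3b-1}}\Big).
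\]
\end{lemma}
\begin{proof}See Section \ref{pf:curve}.\end{proof}

\subsection{Hessian estimation bounds}
To estimate the whole Hessian, we use $D$ rays, or $\lceil D/b\rceil$ curves with $n=2b-1$, and solve the resulting equations by least squares. Let
\[
N_2=3\lceil D/2\rceil+3d,\qquad N_b=(2b-1)\lceil D/b\rceil+4d\quad(b\ge3).
\]

\begin{theorem}[Attainable orders]\label{thm:upper}
There are nonadaptive linear Hessian estimators with a single radius that have
\begin{enumerate}
\item[(a)] order $1$ with $D+d$ measurements, and order $k$ with $kD$ measurements for every $k\ge2$;
\item[(b)] order $\dfrac{4b-2}{3b-1}$, that is, error $O\big(\sigma^{\frac{2b-1}{5b-2}}\big)$, with $N_b$ measurements for every $b\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{pf:upper}.\end{proof}

\begin{remark}
We have $N_2<2D$ for all $d\ge12$. Almost every choice of directions works in part (b), so they may be drawn once from a Gaussian distribution, although the constant depends on the draw. The proof uses only $\E\xi^2\le1$, so it also covers bounded deterministic errors such as rounding.
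\end{remark}

\section{Lower Bounds for Arbitrary Estimators}\label{sec:lower}
We begin with the gradient, for which a budget between two multiples of $d$ is worth no more than the smaller multiple.

\begin{theorem}[Gradient orders are integers]\label{thm:grad}
For all $N,d\ge1$, we have $\kappa_G(N)=\lfloor N/d\rfloor$.
\end{theorem}
\begin{proof}See Section \ref{pf:grad}.\end{proof}

By Theorem \ref{thm:upper}(b), the corresponding formula fails for the Hessian. The next result shows that it fails only by a fractional part.

\begin{theorem}[Cost of an order]\label{thm:main}
For all $N,d\ge1$,
\[
\kappa_H(N)\le N/D.
\]
Hence $\lfloor\kappa_H(N)\rfloor=\lfloor N/D\rfloor$ for all $N\ge D+d$. For $k\ge2$, the least number of measurements that attains order $k$ is $kD$, and $\kappa_H(kD)=k$.
\end{theorem}
\begin{proof}See Section \ref{pf:main}.\end{proof}

Between orders one and two we can say more.

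\begin{theorem}[The first fractional order]\label{thm:first}
Let $K\ge3$ be an integer. If $N<\frac{2K}{K+1}D$, then $\kappa_H(N)\le\frac{2(K-1)}{K+1}$. In particular,
\[
\kappa_H(N)=
\begin{cases}
1,& D+d\le N<3D/2,\\[2pt]
6/5,& 3\lceil D/2\rceil+3d\le N<8D/5.
\end{cases}
\]
The second range is nonempty for every $d\ge60$.
\end{theorem}
\begin{proof}See Section \ref{pf:first}.\end{proof}

\begin{remark}\label{rem:sharp}
Each bound $\bar\kappa$ on the order in this section and the next is proved in a stronger form: for every $p$, the error is at least a constant times $\sigma^{\bar\kappa/(\bar\kappa+r)}$ for all small $\sigma$. Thus the minimax error is $\Theta(\sigma^{3/8})$ in the second range above, for every $p\ge7$.
\end{remark}

\begin{remark}
The bounds of Theorems \ref{thm:main} and \ref{thm:first} also hold for estimating any prescribed set of linearly independent linear functions of $H$, with $D$ replaced by their number. For instance, a single value $\Delta^TH\Delta$ needs $k$ measurements for order $k$, even if points off the ray are allowed, and the diagonal of $H$ needs $kd$. Lemma \ref{lem:ray} attains both counts for $k\ge2$.
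\end{remark}

\begin{remark}
Averaging $T$ replications at each point divides $\sigma$ by $\sqrt T$. When the noise level is fixed, $N$ can therefore be read as the number of distinct parameter settings to be simulated, and order $\kappa$ as the rate $T^{-\kappa/(2\kappa+4)}$.
\end{remark}

\section{Estimators with a Single Radius}\label{sec:single}
The bounds of Section \ref{sec:lower} allow the distances of the points from $\theta$ to be different powers of $\sigma$. Neither the estimators of \cite{source} nor ours use this freedom. Without it, the bounds become nearly complete.

\begin{theorem}[Single radius]\label{thm:single}
\leavevmode
\begin{enumerate}
\item[(a)] If $D\le N<2D$, then $\kappa_H^\circ(N)\le\frac{2N}{N+D}$. Hence, for every fixed $b\ge2$,
\[
\kappa_H^\circ(N_b)=\frac{4b-2}{3b-1}+O(1/d)\qquad\text{as }d\to\infty.
\]
\item[(b)] If $k\ge2$ and $kD\le N\le\big(k+\frac{k}{k+2}\big)D$, then $\kappa_H^\circ(N)=k$.
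\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{pf:single}.\end{proof}

\begin{remark}
Part (a) gives $\kappa_H^\circ(2D-1)<4/3$, whereas $\kappa_H^\circ(2D)=2$. So in this class, a budget one measurement short of central differences lowers the exponent of $\sigma$ from $1/2$ to less than $2/5$, in every dimension.
\end{remark}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Lemma \ref{lem:ray}}\label{pf:ray}
\begin{proof}
The formula $\phi''(0)=\sum_l\ell_l''(0)\phi(s_l)$ holds for polynomials $\phi$ of degree at most $k$. It also holds for $\phi(s)=s\prod_{l=1}^k(s-s_l)$, because this polynomial vanishes at all nodes and $\phi''(0)$ is a multiple of $\sum_{l\ge1}1/s_l=0$. Hence it holds up to degree $k+1$. Apply it to the Taylor polynomial of degree $k+1$ of $s\mapsto F(\theta+s\delta\Delta)$. The remainder is $O(\delta^{k+2})$ at each node and the noise is $O(\sigma)$. Dividing by $\delta^2$ gives the claim.
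\end{proof}

\subsection{Proof of Lemma \ref{lem:curve}}\label{pf:curve}
\begin{proof}
Suppose first that there is no noise and that $\widehat g=\nabla F(\theta)$. Let
\[
\Phi(a,v)=\int_0^1(1-s)^2\,\nabla^3F(\theta+sav)[v,v,v]\,ds,\qquad
\phi(y)=\Delta(y)^TH\Delta(y)+P_\delta(y)\,\Phi\big(P_\delta(y),\Delta(y)\big).
\]
By Taylor's theorem, \eqref{eq:J} says that $J(y_l)=\phi(y_l)$. The coefficients of $P_\delta$ are bounded for $\delta\le1$. So the derivatives of $\phi$ up to order $n+b-1\le p-3$ are bounded on bounded intervals, uniformly in $\delta$ and $F$.

Put $Q_\delta(y)=\delta^{n-b}Q(y/\delta)$. Then $\prod_l(y-y_l)=P_\delta(y)Q_\delta(y)-\eta\delta^n$. In terms of divided differences, the interpolation error is
\[
\phi(y)-J(y)=\big(P_\delta(y)Q_\delta(y)-\eta\delta^n\big)\,\phi[y_1,\dots,y_n,y].
\]
At the distinct roots $\zeta_1,\dots,\zeta_b$ of $P_\delta$, this reads
\[
J(\zeta_j)-\Delta(\zeta_j)^TH\Delta(\zeta_j)=\eta\delta^n\,\phi[y_1,\dots,y_n,\zeta_j].
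\]
The remainder of a polynomial on division by $P_\delta$ is its interpolant at these roots. By Newton's formula, $\widehat L-L_\delta(H)$ is therefore the coefficient vector of
\[
\eta\delta^n\sum_{j=1}^b\phi[y_1,\dots,y_n,\zeta_1,\dots,\zeta_j]\prod_{i<j}(y-\zeta_i).
\]
These divided differences have order at most $n+b-1$ and are bounded. Hence the bias is $O(\delta^n)$.

In general, the bracket in \eqref{eq:J} has an additional error of root mean square size $O(\sigma+\gamma\delta^b)$, and $P_\delta(y_l)=\delta^bP(s_l)$. In the variable $s=y/\delta$, interpolation followed by division by $P$ is a fixed linear map. Returning to $y$ multiplies the coefficient of degree $j\le b-1$ by $\delta^{-j}$. The additional error is thus amplified by $O(\delta^{-2b}\delta^{-(b-1)})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}
\begin{proof}
(a) For order one, use forward second differences on the points $\theta+\delta e_i$ and $\theta+\delta(e_i+e_j)$, $i\le j$, with $\delta=\sigma^{1/3}$. For $k\ge2$, apply Lemma \ref{lem:ray} with $\delta=\sigma^{1/(k+2)}$ to the $D$ directions $e_i+e_j$, $i\le j$. The values $\Delta^TH\Delta$ in these directions determine $H$.

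(b) As $\delta\to0$, we have $P_\delta(y)\to y^b$. So $L_\delta$ tends to the map $L_0$ that returns the coefficients of $1,y,\dots,y^{b-1}$ in $\Delta(y)^TH\Delta(y)$. We claim that $\lceil D/b\rceil$ curves can be chosen so that their maps $L_0$ have no common kernel. This is an instance of interpolation on curvilinear schemes \cite{ciliberto}, and we include a short proof.

Let $v(y)=(y^{2},y^{4},\dots,y^{2^d})^T$. The sums $2^i+2^j$, $i\le j$, are distinct, so the map $H\mapsto v(y)^THv(y)$ is injective on symmetric matrices. Let $U$ be a space of symmetric matrices of dimension $m\ge1$. The Wronskian of a basis of its image is a nonzero polynomial, and we choose $y_0$ where it does not vanish. The first $\min(m,b)$ Taylor coefficients of $v^THv$ at $y_0$ are then linearly independent functions of $H\in U$. They are coordinates of $L_0$ for the directions $\Delta_j=v^{(j)}(y_0)/j!$. Thus one more curve lowers the dimension of the common kernel by $\min(m,b)$, which proves the claim.

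The claim says that a certain polynomial in the directions is not identically zero. Hence almost every choice of directions has the same property, and also has $\Delta_0\ne0$ on each curve. Fix such a choice. For small $\delta$, the stacked maps $L_\delta$ then have a uniformly bounded least squares inverse.

Take $n=2b-1$ and $\delta=\sigma^{1/(5b-2)}$. Compute $\widehat g$ by \eqref{eq:grad} with perturbation constant $\delta^b$, using $k=3$ if $b=2$ and $k=4$ otherwise. In both cases $b(k+1)\ge5b-2$, so
\[
\gamma\delta^b=O(\delta^{b(k+1)}+\sigma)=O(\sigma).
\]
By Lemma \ref{lem:curve} with $p=3b+1$, the error is $O(\delta^{2b-1}+\sigma/\delta^{3b-1})=O(\sigma^{(2b-1)/(5b-2)})$. There are $N_b$ points, and each is at distance $\Theta(\delta^b)$ from $\theta$.
\end{proof}

\subsection{Reduction of the lower bounds to a moment problem}\label{pf:red}
We first replace an arbitrary estimator by a linear formula, and then let the formula depend algebraically on $\sigma$. Take $\theta=0$ and $r\in\{1,2\}$, and put $D_1=d$ and $D_2=D$. Write $\|\cdot\|_\infty$ for the largest absolute value of an entry.

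Consider the following system. Its unknowns are nonzero numbers $t_1,\dots,t_N\in[-1,1]$ and $D_r\times D_r$ matrices $W_1,\dots,W_N$ of rank at most one, and we write $M_j=\sum_it_i^jW_i$:
\begin{equation}\label{eq:sys}
\|W_i\|_\infty\le\epsilon/\sigma\ \ (1\le i\le N),\qquad\|M_r-I\|_\infty\le\epsilon,\qquad\|M_j\|_\infty\le\epsilon\ \ (r<j\le r+N).
\end{equation}
For a single radius, we add the constraints $|t_i|\le\Lambda'|t_j|$, where $\Lambda'$ is a large constant depending on $\Lambda$, $N$ and $d$. Let $\epsilon^*(\sigma)\le1$ be the infimum of the $\epsilon$ for which the system has a solution.

\begin{lemma}\label{lem:red}
There is $c>0$, independent of $\sigma$, such that every $N$-measurement estimator of $\nabla^rF(0)$ in the class considered has error at least $c\,\epsilon^*(\sigma)$.
\end{lemma}
\begin{proof}
The argument follows the usual pattern of optimal recovery \cite{micchelli,plaskota}. Let $\chi:\R^d\to[0,1]$ be smooth, equal to one near $0$ and zero outside the unit ball. Let $\mathcal P$ be the space of polynomials $G$ of degree at most $N+r$ with $G(0)=0$. Norm it so that $\|G\|\le1$ if and only if $\chi G\in\mathcal F_p$. Let $\pi G\in\R^{D_r}$ list the coefficients of degree $r$, so that $\|\pi G\|_\infty\le\|\nabla^rG(0)\|$. For $X=(x_1,\dots,x_N)$, put
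\begin{equation}\label{eq:omega}
\omega(X)=\max\big\{\|\pi G\|_\infty:\ \|G\|\le\tfrac12,\ \ |(\chi G)(x_i)|\le\sigma\text{ for all }i\big\}.
\end{equation}
Let $\omega_0$ be the infimum of $\omega(X)$ over the tuples allowed in the class.

\smallskip\noindent\emph{Step 1: the error is at least a constant times $\omega_0$.}
Draw $G$ uniformly from the unit ball of $\mathcal P$ and let $F=\chi G$. Condition on the internal randomness and on the measurement at $0$, both of which are independent of $G$. The points $x_i(Y)$ and the output are now functions of the observed values $Y\in\R^N$. The pair $(G,Y)$ has density
\[
\varphi(G,Y)\ \propto\ \mathbf 1\{\|G\|\le1\}\,\exp\Big(-\frac1{2\sigma^2}\sum_i\big[Y_i-(\chi G)(x_i(Y))\big]^2\Big).
\]
Let $G_Y$ be the first element of a fixed dense sequence in $\mathcal P$ that satisfies the constraints in \eqref{eq:omega} for $X(Y)$ and has $\|\pi G_Y\|_\infty\ge\omega_0/2$. It exists because the constraints define a convex set with nonempty interior.

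Let $\mathcal E$ be the event that $\|G\|\le1/2$ and that all $N$ noise variables $\xi$ lie in $[-1,1]$. Its probability $c_1>0$ depends only on $N$ and $\dim\mathcal P$. On $\mathcal E$ we have $\varphi(G+G_Y,Y)\ge e^{-2N}\varphi(G,Y)$. If $R(G,Y)$ denotes the distance from the output to $\nabla^rG(0)$, then $R(G,Y)+R(G+G_Y,Y)\ge\omega_0/2$. Integrate this inequality against $\varphi$ over $\mathcal E$. For each $Y$, translation by $G_Y$ preserves Lebesgue measure on $\mathcal P$, and so
\[
c_1\omega_0/2\le(1+e^{2N})\,\E R(G,Y).
\]
Averaging over the conditioning completes this step.

\smallskip\noindent\emph{Step 2: $\epsilon^*(\sigma)=O(\omega(X))$, uniformly in $X$.}
Write $\omega=\omega(X)$. By homogeneity,
\[
\|\pi G\|_\infty\le\omega\max\Big\{2\|G\|,\ \sigma^{-1}\max_i|(\chi G)(x_i)|\Big\}\qquad(G\in\mathcal P).
\]
Apply the Hahn--Banach theorem in $\mathcal P\oplus\R^N$ to each coordinate of $\pi$, and absorb the factors $\chi(x_i)$ into the weights. This gives vectors $w_i$ with $\|w_i\|_\infty\le\omega/\sigma$, equal to zero when $\|x_i\|>1$, such that
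\begin{equation}\label{eq:dual}
\Big\|\pi G-\sum_iw_iG(x_i)\Big\|_\infty\le2\omega\|G\|\qquad(G\in\mathcal P).
\end{equation}
Only the indices with $0<\|x_i\|\le1$ contribute. By a union bound for a random unit vector, there is a unit vector $v$ with $|v^Tx_i|\ge c_2\|x_i\|$ for all $i$, where $c_2>0$ depends only on $N$ and $d$.

For each contributing index, put $t_i=v^Tx_i$ and $W_i=w_ia_i^T$, where $a_i$ lists the monomials of degree $r$ evaluated at $x_i/t_i$. The vectors $a_i$ are bounded. For the other indices, put $W_i=0$ and repeat one of these $t_i$, or take all $t_i=1$ if no index contributes. Now apply \eqref{eq:dual} to $(v^Tx)^{j-r}$ times each monomial of degree $r$, for $r\le j\le r+N$. The result is \eqref{eq:sys} with $\epsilon=O(\omega)$. For a single radius, the additional constraints hold with $\Lambda'=\Lambda/c_2$.
\end{proof}

If only some linear functions of $H$ are to be estimated, the same proof applies with these functions as $\pi$ and with a dual family of quadratic forms in place of the monomials.

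\medskip\noindent\textbf{Passing to Puiseux series.}
We use three standard facts \cite{bpr,dries}. Projections of semialgebraic sets are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of small $\sigma>0$ is given by a Puiseux series, that is, a Laurent series in a fractional power of $\sigma$.

It follows that $\epsilon^*(\sigma)=\Theta(\sigma^a)$ for some $a\ge0$, where we put $a=\infty$ if $\epsilon^*$ vanishes near zero. Call a rational $\kappa>0$ \emph{feasible} if $\kappa/(\kappa+r)<a$. If every feasible $\kappa$ is at most $\bar\kappa$, then $a\le\bar\kappa/(\bar\kappa+r)$, and Lemma \ref{lem:red} gives the lower bound in Remark \ref{rem:sharp}. \emph{It therefore suffices to bound feasible $\kappa$.}

Fix a feasible $\kappa$. The system with $\epsilon=\sigma^{\kappa/(\kappa+r)}$ is solvable for all small $\sigma$, so it has a solution with entries in the field $\K$ of real Puiseux series. From now on, $|\cdot|$ denotes the absolute value on $\K$ that equals $e^{-(\kappa+r)\beta}$ on a series with leading exponent $\beta$. It satisfies $|x+y|\le\max(|x|,|y|)$, with equality when $|x|\ne|y|$. The norm $\|\cdot\|$ of a vector or matrix is the largest absolute value of an entry. The solution satisfies
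\begin{equation}\label{eq:val}
|t_i|=e^{-\tau_i}\text{ with }\tau_i\ge0,\qquad\|W_i\|\le e^r,\qquad\|M_r-I\|\le e^{-\kappa},\qquad\|M_j\|\le e^{-\kappa}\ \ (j>r).
\end{equation}
The last bound extends beyond $j=r+N$ because the $M_j$ obey the linear recurrence with characteristic polynomial $\prod_i(t-t_i)$, whose coefficients have absolute value at most one. For a single radius, all the $\tau_i$ are equal.

For real $u\ge0$, the formula $|\sum_jc_jz^j|_u=\max_j|c_j|e^{ju}$ is multiplicative and extends to an ultrametric absolute value on $\K(z)$, the Gauss norm. We write $\|\cdot\|_u$ for the corresponding maximum norm. If $\phi$ is a polynomial in $1/z$ of degree at most $k$, then
\begin{equation}\label{eq:deg}
e^{-ku}|\phi|_0\le|\phi|_u\le|\phi|_0.
\end{equation}

Over a field with an ultrametric absolute value, Gaussian elimination with complete pivoting writes any square matrix $A$ as $U\operatorname{diag}(a_j)V$, where $U$, $V$ and their inverses have norm one and hence are isometries. The numbers $|a_1|\ge|a_2|\ge\cdots$ are the \emph{singular values} of $A$. The following facts follow from this factorization and the Cauchy--Binet formula.
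\begin{enumerate}
\item[(S1)] The product of the $\rho$ largest singular values is the largest absolute value of a $\rho\times\rho$ minor.
\item[(S2)] At least $j$ singular values are $\ge\lambda$ if and only if $\|Ax\|\ge\lambda\|x\|$ on some subspace of dimension $j$.
\item[(S3)] Consequently, $A$ and $A+E$ have the same singular values above $\|E\|$.
\end{enumerate}

\medskip\noindent\textbf{The error function.}
All the lower bounds come from the rational matrix function $S$ and the polynomial $q$ defined by
\[
S(z)=I-\sum_{i=1}^N\frac{t_i^rW_i}{1-t_iz},\qquad q(z)=\prod_{i=1}^N(1-t_iz).
\]
Call a vector polynomial $g\in\K[t]^{D_r}$ \emph{invisible} if $W_ig(t_i)=0$ for all $i$. This amounts to at most $N$ linear conditions. Invisible polynomials play the role of objectives that the measurements cannot distinguish from zero.

\begin{lemma}\label{lem:S}
\leavevmode
\begin{enumerate}
\item[(a)] If $\mu$ is a $\rho\times\rho$ minor of $S$, then $q\mu$ is a polynomial whose coefficients have absolute value at most $e^{-\rho\kappa}$. In particular, $\|S\|_0\le e^{-\kappa}$.
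\item[(b)] If $g$ is invisible, then $S(z)g(1/z)$ is a polynomial in $1/z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $W_i$ has rank at most one, a minor of $I-\sum_iy_iW_i$ is affine in each $y_i$ separately. Hence $q\mu$ is a polynomial. As a power series, $S=(I-M_r)-\sum_{j\ge1}M_{r+j}z^j$, and by \eqref{eq:val} all its coefficients have norm at most $e^{-\kappa}$. The coefficients of $q$ have absolute value at most one, so the bound follows from the ultrametric inequality. Finally, $|q|_0=1$.

(b) For each $i$,
\[
\frac{W_ig(1/z)}{1-t_iz}=\frac1z\,W_i\,\frac{g(1/z)-g(t_i)}{1/z-t_i},
\]
and the right side is a polynomial in $1/z$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:grad}}\label{pf:grad}
\begin{proof}
Let $k=\lfloor N/d\rfloor$. Order $k$ is attained by \eqref{eq:grad}, or trivially if $k=0$. For the converse, take $r=1$ and a feasible $\kappa$. Since $(k+1)d>N$, there is an invisible $g\ne0$ of degree at most $k$.

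For $u>1$ we have $|t_i/(1-t_iz)|_u\le e^{-u}$, and so $\|S-I\|_u\le e^{1-u}<1$. Thus $S$ is an isometry for $\|\cdot\|_u$. By \eqref{eq:deg} and Lemma \ref{lem:S},
\[
e^{-ku}\|g(1/z)\|_0\le\|g(1/z)\|_u=\|Sg(1/z)\|_u\le\|Sg(1/z)\|_0\le e^{-\kappa}\|g(1/z)\|_0.
\]
Hence $\kappa\le ku$, and letting $u\downarrow1$ gives $\kappa\le k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
From now on $r=2$. The identity $\frac{t^2}{1-tz}=-\frac tz+\frac{t}{z(1-tz)}$ gives
\begin{equation}\label{eq:split}
S=I+\frac{M_1}{z}+E,\qquad E=-\sum_i\frac{t_iW_i}{z(1-t_iz)},\qquad\|E\|_u\le e^{2-2u}.
\end{equation}
The conditions \eqref{eq:val} do not force $M_1$ to be small, so $S$ need not be an isometry for $u>1$. This is the gap that fractional orders use. The next lemma shows that what a large $M_1$ saves at the scale $u$ must be repaid at the scale $2-u$.

Let $e^{m_1}\ge\dots\ge e^{m_D}$ be the singular values of $M_1$, with $m_j=-\infty$ allowed, and put
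\[
A(u)=\sum_{i:\,\tau_i<u}\tau_i,\qquad\nu(u)=\#\{j:m_j>u\}.
\]

\begin{lemma}\label{lem:two}
For all but finitely many $u\in(1,2)$,
\[
A(u)\ge\big(D-\nu(u)\big)\kappa\qquad\text{and}\qquad A(2-u)\ge\nu(u)\,\kappa.
\]
\end{lemma}
\begin{proof}
Let $\lambda_1(v)\ge\dots\ge\lambda_D(v)$ be the logarithms of the singular values of $S$ for $|\cdot|_v$. By (S1),
\[
\Psi_\rho(v):=\sum_i(v-\tau_i)_++\sum_{j\le\rho}\lambda_j(v)=\max_\mu\log|q\mu|_v,
\]
where $\mu$ ranges over the $\rho\times\rho$ minors, with $\mu=1$ if $\rho=0$. By Lemma \ref{lem:S}(a), $\Psi_\rho$ is a maximum of finitely many affine functions of $v$, each with intercept at most $-\rho\kappa$. So if $\Psi_\rho$ agrees with an affine function on an open interval, that function has intercept at most $-\rho\kappa$.

Take $u\in(1,2)$ different from all $m_j$, $\tau_i$ and $2-\tau_i$. Write $\nu=\nu(u)$ and $B=m_1+\dots+m_\nu\ge0$.

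First let $v$ be near $u$, so that $\|E\|_v<1$. By \eqref{eq:split} and (S3), we have $\lambda_j(v)=m_j-v$ for $j\le\nu$ and $\lambda_j(v)\le0$ for $j>\nu$. Moreover, $M_1/z$ strictly contracts a subspace of dimension $D-\nu$, and $S$ preserves norms on that subspace. By (S2), $\lambda_j(v)\ge0$ for $j\le D-\nu$. With $\rho=\max(\nu,D-\nu)$, we conclude that
\begin{equation}\label{eq:psi}
\Psi_\rho(v)=\sum_i(v-\tau_i)_++B-\nu v.
\end{equation}
Near $u$, this is affine with intercept $B-A(u)$. Hence $A(u)\ge\rho\kappa+B\ge(D-\nu)\kappa$.

Next let $v$ be near $2-u$, so that $\|I+E\|_v\le e^{2-2v}$. For $j\le\nu$, the singular value $e^{m_j-v}$ of $M_1/z$ exceeds $e^{2-2v}$. By (S3), $\lambda_j(v)=m_j-v$ for these $j$, and \eqref{eq:psi} holds with $\rho=\nu$. The intercept is now $B-A(2-u)$. Hence $A(2-u)\ge\nu\kappa+B\ge\nu\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
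Add the two inequalities of Lemma \ref{lem:two} and integrate over $u\in(1,2)$. This gives
\[
D\kappa\le\int_0^2A(u)\,du=\sum_{i=1}^N\tau_i(2-\tau_i)_+\le N.
\]
The remaining claims follow from Theorem \ref{thm:upper}(a), since $\kappa_H$ is nondecreasing in $N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:first}}\label{pf:first}
We first show that each measurement missing from $2D$ forces a large singular value of $M_1$.

\begin{lemma}\label{lem:def}
If $D\le N<2D$ and $h=2D-N$, then $m_h\ge\kappa$.
\end{lemma}
\begin{proof}
The invisible polynomials $g=g_0+g_1t$ form a space of dimension at least $h$. Take a nonzero one, and put $\|g\|=\max(\|g_0\|,\|g_1\|)$. The expansion of $E$ in powers of $1/z$ has no terms of degree below two. So \eqref{eq:split} shows that the first two coefficients of the polynomial $S(z)g(1/z)$ are $g_0$ and $g_1+M_1g_0$.

By Lemma \ref{lem:S}, both have norm at most $e^{-\kappa}\|g\|<\|g\|$. It follows that
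\[
\|M_1g_0\|=\|g_1\|=\|g\|\ge e^\kappa\|g_0\|.
\]
In particular $g_0\ne0$, so the vectors $g_0$ form a space of dimension at least $h$. Now apply (S2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first}]
Let $N<\frac{2K}{K+1}D$, and suppose that some $\kappa>\frac{2(K-1)}{K+1}$ is feasible. Then $\kappa>1$, and the proof of Theorem \ref{thm:main} gives $N>D$ and $\kappa<2$. The assumption on $\kappa$ is equivalent to $K(2-\kappa)<\kappa+2$. So there is a rational $v$ with
\[
2-\kappa<v<\min\{1,(\kappa+2)/K\}.
\]
Let $\zeta=\sigma^{v/(\kappa+2)}\in\K$, so that $|\zeta|=e^{-v}$. For every integer $j$, put
\[
\widetilde M_j=\sum_{i:\,\tau_i<v}(t_i/\zeta)^jW_i.
\]
For $j\le0$, each term has norm at most $e^2$. For $j\ge1$, each omitted term has norm at most $e^2$, and hence $\|\widetilde M_j-\zeta^{-j}M_j\|\le e^2$. By \eqref{eq:val}, we also have $\|\zeta^{-2}M_2\|=e^{2v}\le e^2$, and $\|\zeta^{-j}M_j\|\le e^{jv-\kappa}\le e^2$ for $3\le j\le K$. Altogether, $\|\widetilde M_j\|\le e^2$ for every $j\le K$ other than $j=1$.

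Consider the block Toeplitz matrix $\mathcal T=(\widetilde M_{1+l-l'})_{l,l'=1}^K$. It differs by at most $e^2$ in norm from the block diagonal matrix with $K$ blocks $\zeta^{-1}M_1$. By Lemma \ref{lem:def}, the latter has at least $K(2D-N)$ singular values that are $\ge e^{v+\kappa}>e^2$. By (S3), the rank of $\mathcal T$ is at least $K(2D-N)$.

On the other hand, each index $i$ contributes to $\mathcal T$ a Kronecker product of two matrices of rank at most one. Hence $N\ge K(2D-N)$, which contradicts the assumption on $N$.

The exact values follow from the cases $K=3$ and $K=4$, together with Theorem \ref{thm:upper}. Finally, $8D/5-N_2\ge d(d-59)/20-3/2>0$ for $d\ge60$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:single}}\label{pf:single}
\begin{proof}
Here all the $\tau_i$ have a common value $\tau$. Lemma \ref{lem:two} gives $A(u)+A(2-u)>0$ for some $u$ arbitrarily close to one, so $\tau\le1$. Since $S(\infty)=I$, the polynomial $q\det S$ has leading term $\pm t_1\cdots t_Nz^N$. Using Lemma \ref{lem:S}(a) and $|q|_\tau=1$, we obtain
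\begin{equation}\label{eq:det}
N\tau\ge D\kappa\qquad\text{and}\qquad|\det S|_\tau\ge1.
\end{equation}

(a) We may assume $\kappa>1$, and we know that $\kappa\le N/D<2$. By Lemma \ref{lem:def}, $\nu(u)\ge1$ for $1<u<\kappa$. For all but finitely many such $u$, Lemma \ref{lem:two} gives $A(2-u)>0$, and therefore $\tau<2-u$. Thus $\tau\le2-\kappa$. By \eqref{eq:det}, $D\kappa\le N(2-\kappa)$, which is the stated bound. The second claim follows from Theorem \ref{thm:upper}(b), because $N_b/D=2-1/b+O(1/d)$.

(b) Put $h=(k+1)D-N$, so that $2D/(k+2)\le h\le D$. The invisible polynomials form a submodule of $\K[t]^D$ of codimension at most $N$ over $\K$. Such a module has a basis of $D$ vectors whose degrees add up to its codimension, namely a column-reduced basis \cite[Section 6.3]{kailath}.

The $h$ smallest of these degrees add up to at most $kh$. This is clear if none of them exceeds $k$. Otherwise the other $D-h$ degrees are all at least $k+1$, which leaves at most $N-(k+1)(D-h)=kh$.

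Let $\Gamma$ be the $D\times h$ matrix formed by these $h$ basis vectors at $t=1/z$. Write $[\,\cdot\,]_u$ for the largest Gauss norm of an $h\times h$ minor. The minors of $\Gamma$ are polynomials in $1/z$ of degree at most $kh$, not all zero. The minors of $S\Gamma$ are polynomials in $1/z$ by Lemma \ref{lem:S}(b). From \eqref{eq:deg} and Lemma \ref{lem:S}(a),
\[
[S\Gamma]_\tau\le[S\Gamma]_0\le e^{-h\kappa}[\Gamma]_0\le e^{-h(\kappa-k\tau)}[\Gamma]_\tau.
\]
By the diagonal factorization of $S$ and the Cauchy--Binet formula, $[S\Gamma]_\tau/[\Gamma]_\tau$ is at least the product of the $h$ smallest singular values of $S$ for $|\cdot|_\tau$. Each of the other singular values is at most $\|S\|_\tau$, and the definition of $S$ gives $\|S\|_\tau\le e^{2-2\tau}$.

The second inequality in \eqref{eq:det} now yields $h(\kappa-k\tau)\le(D-h)(2-2\tau)$, that is,
\[
h(\kappa-k)\le(1-\tau)\big(2D-(k+2)h\big)\le0.
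\]
Hence $\kappa\le k$. Theorem \ref{thm:upper}(a) shows that order $k$ is attained.
\end{proof}

\section{Numerical Illustration}\label{sec:num}
Table \ref{tab} evaluates our bounds for $d=100$, the largest dimension in the experiments of \cite{source}. Here $D=5050$. For comparison, the difference quotients in $\mathcal H^1$, $\mathcal H^2$ and $\mathcal H^3$, applied along $D$ directions, use $10100$, $20200$ and $30300$ measurements.

The entries come from the theorems, and no simulations were run. Our constants are not optimized, so the table does not say how small $\sigma$ must be before a higher order gives a smaller error.

\begin{table}[ht]
\centering
\caption{Bounds on the best order of a Hessian estimator for $d=100$. Attained orders are rounded down and upper bounds are rounded up. Bold upper bounds are attained.}\label{tab}
\smallskip
\begin{tabular}{clccc}
\toprule
&&&\multicolumn{2}{c}{Upper bound on the order}\\
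$N$&Estimator&Order attained&Any estimator&Single radius\\
\midrule
$5150$--$7574$&forward differences&$1$&$\mathbf1$&$\mathbf1$\\
$7875$--$8079$&curves, $b=2$&$1.2$&$\mathbf{1.2}$&$\mathbf{1.2}$\\
$8820$&curves, $b=3$&$1.25$&$1.5$&$1.28$\\
$9995$&curves, $b=10$&$1.31$&$1.96$&$1.33$\\
$10100$&rays, $k=2$&$2$&$\mathbf2$&$\mathbf2$\\
$12625$&rays, $k=2$&$2$&$2.5$&$\mathbf2$\\
$15150$&rays, $k=3$&$3$&$\mathbf3$&$\mathbf3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}
We showed that a Hessian estimate of order $k\ge2$ costs exactly $k$ measurements per entry, whatever the estimator. The gradient improves only in whole orders, whereas the Hessian also has fractional ones. For large $d$, the first of these appears at about one and a half measurements per entry and equals $6/5$.

For arbitrary estimators, the fractional part of the best order remains open in a window of width $O(d)$ above $3D/2$, for $8D/5\le N<2D$, and between the higher multiples of $D$. In particular, we do not know whether the best order is always an integer for $N\ge2D$, or whether several radii ever help.

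\end{document}
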